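# A short proof of the nondegeneracy criterion for nuclear norm regularized matrix least squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Jiang, Sun and Toh studied the proximal subproblems of nuclear norm regularized matrix least squares problems with linear equality constraints. They showed that primal constraint nondegeneracy is equivalent to the positive definiteness of every element of their generalized Hessian of the dual objective, and also to that of one explicit element. We give a short proof by applying the product rule to a cubic identity satisfied by the soft-thresholding operator. The proof needs no symmetric dilation, no differentiation formula for spectral functions, and no prior description of the generalized Jacobian. A quadratic identity gives the semidefinite counterpart.

## 1 Introduction

Let $p\le q$, and give $\mathbb R^{p\times q}$ the inner product $\langle X,Y\rangle=\mathrm{Tr}(X^TY)$ and the associated norm $\|\cdot\|$. We write $\|X\|_*$ for the nuclear norm, $\circ$ for the entrywise product, and $\mathcal S^n$ for the space of symmetric matrices of order $n$.

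Consider the problem

$$\min_{X\in\mathbb R^{p\times q}}\Big\{\tfrac12\|\mathcal A(X)-b\|^2+\rho\|X\|_*+\langle C,X\rangle\ :\ \mathcal B(X)=d\Big\},\tag{1}$$

where $\mathcal A:\mathbb R^{p\times q}\to\mathbb R^m$ and $\mathcal B:\mathbb R^{p\times q}\to\mathbb R^s$ are linear and $\rho>0$. Jiang, Sun and Toh [7] solve (1) by a proximal point algorithm, applying a semismooth Newton method to the dual of each subproblem. Their main theoretical result [7, Proposition 3] characterizes the positive definiteness of the Newton matrices by constraint nondegeneracy. This is the result that we prove here. Their convergence theorems, whose proofs are given by reference to [14], are not revisited.

The proof in [7] rests on a description of the generalized Jacobian of the soft-thresholding operator. A rectangular matrix is embedded in $\mathcal S^{p+q}$, derivatives are computed by Löwner's formula, and the form of their limits is quoted from Yang [13]. The resulting quadratic form is then expanded block by block to locate its kernel. That the explicit operator used in the algorithm belongs to the generalized Jacobian is stated there without proof.

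Later work offers other tools. Candès, Sing-Long and Trzasko [3] obtain the derivative by differentiating the singular value decomposition (SVD) at full rank matrices with distinct singular values. Ding, Sun, Sun and Toh [6] describe generalized Jacobians of general spectral operators. Regularity criteria for much wider classes of composite problems are derived from second-order variational analysis in [5, 8, 10].

Our proof starts from one observation. If $X$ is obtained from $W$ by soft-thresholding at level $\tau$, and $Z=W-X$, then

$$ZX^TZ=\tau^2X.\tag{2}$$

The product rule turns (2) into a linear equation for the derivative. This equation contains no singular vectors and no denominators, so it passes directly to limits and convex combinations. It therefore holds for the whole generalized Jacobian. The required information about kernels follows in one line, and solving the equation produces the explicit operator of [7]. Repeated or zero singular values need no separate treatment.

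The identity (2) is an immediate consequence of the usual description of the subdifferential of the nuclear norm [12]. The idea of differentiating an algebraic identity comes from semidefinite programming: Alizadeh, Haeberly and Overton [1] analyze the linearized complementarity equation, and Sun and Sun [11] study the matrix absolute value through $|W|^2=W^2$. The final linear algebra step is that of [7, 14]. Our contribution is to use (2) in place of the spectral calculus; we know of no earlier proof that does so.

Section 2 derives the linear equation and solves it. Section 3 proves the equivalence, Section 4 treats the semidefinite case, and Section 5 concludes.

## 2 Preliminaries

Let $F$ be a Lipschitz map between Euclidean spaces. Its B-subdifferential $\partial_BF(W)$ consists of all limits of Fréchet derivatives $F'(W^k)$ with $W^k\to W$. Clarke's generalized Jacobian $\partial F(W)$ is the convex hull of this set. The set $\partial_BF(W)$ is nonempty by Rademacher's theorem. The graph of $\partial_BF$ is closed, since it is the closure of the graph of $F'$.

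By Moreau's theorem [9], the proximal map $F$ of a closed proper convex function is nonexpansive and is the gradient of a convex function. Wherever $F'$ exists, it is thus the Hessian of a convex function. Taking limits and convex combinations gives the following standard fact.

> **(P)** Every element of the generalized Jacobian of such a proximal map is self-adjoint and positive semidefinite.

Fix $\tau>0$. Let $W\in\mathbb R^{p\times q}$ have the SVD

$$W=U[\mathrm{Diag}(w_1,\dots,w_p)\ \ 0]V^T,\qquad w_1\ge\dots\ge w_p\ge0,\tag{3}$$

with $U$ and $V$ orthogonal. Put $w_i=0$ for $p<i\le q$, and let

$$x_i=\max\{w_i-\tau,0\},\qquad z_i=w_i-x_i=\min\{w_i,\tau\},\qquad r=\#\{i:w_i>\tau\}.$$

The soft-thresholding operator is

$$D_\tau(W)=U[\mathrm{Diag}(x_1,\dots,x_p)\ \ 0]V^T.$$

It is the proximal map of $\tau\|\cdot\|_*$ [2, Theorem 2.1], so it is Lipschitz and (P) applies.

For $H\in\mathbb R^{p\times q}$, let $\widetilde H$ be the $q\times q$ matrix obtained by appending $q-p$ zero rows to $U^THV$. This change of coordinates takes a product $AB^TC$ to $\widetilde A\widetilde B^T\widetilde C$.

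**Proposition 1.** *Let $W$ have the SVD (3), let $\mathcal W\in\partial D_\tau(W)$ and $H\in\mathbb R^{p\times q}$, and put $K=\mathcal WH$. Then*

$$\tau(x_i+x_j)(\widetilde H_{ij}-\widetilde K_{ij})=\tau^2\widetilde K_{ij}-z_iz_j\widetilde K_{ji},\qquad 1\le i,j\le q.\tag{4}$$

*Proof.* Regard $X=D_\tau(W)$ and $Z=W-X$ as functions of $W$. Since $x_iz_i=\tau x_i$, the identity (2) holds for every $W$. If $D_\tau$ is differentiable at $W$ and $K=D_\tau'(W)H$, the product rule gives

$$(H-K)X^TZ+ZK^TZ+ZX^T(H-K)=\tau^2K.\tag{5}$$

Because $X$ and $Z$ are continuous in $W$, equation (5) also holds for $K=\mathcal WH$ with any $W$ and any $\mathcal W\in\partial_BD_\tau(W)$. Because it is affine in $K$, it holds for all $\mathcal W\in\partial D_\tau(W)$.

Now $\widetilde X=\mathrm{Diag}(x_1,\dots,x_q)$ and $\widetilde Z=\mathrm{Diag}(z_1,\dots,z_q)$. Using $x_iz_i=\tau x_i$ again, the $(i,j)$ entry of (5) in these coordinates is (4). ∎

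We next recall the explicit operator of [7]. Let $\Gamma^+,\Gamma^-\in\mathcal S^q$ have zero entries when $i,j>r$, and for $i\le r$ let

$$\Gamma^+_{ij}=\begin{cases}1,&j\le r,\\[2pt] \dfrac{x_i}{w_i-w_j},&j>r,\end{cases}\qquad\qquad\Gamma^-_{ij}=\frac{x_i+x_j}{w_i+w_j}.\tag{6}$$

With $H^\pm=(\widetilde H\pm\widetilde H^T)/2$, define

$$\mathcal W^0H=[U\ \ 0]\,\big(\Gamma^+\circ H^++\Gamma^-\circ H^-\big)\,V^T.\tag{7}$$

This is the operator in [7, (25)]. In the notation used there, the first $p$ rows of $\Gamma^+$ and $\Gamma^-$ are $[\Gamma^0_{\alpha\alpha}\ \ \Gamma_{\alpha\beta}]$ and $[\Gamma_{\alpha\gamma}\ \ \Gamma_{\alpha\beta}]$.

**Proposition 2.** *For every $W$ with the SVD (3), we have $\mathcal W^0\in\partial_BD_\tau(W)$.*

*Proof.* Suppose first that no $w_i$ equals $\tau$. Choose any $\mathcal W\in\partial_BD_\tau(W)$, and let $K=\mathcal WH$. Adding and subtracting the equations (4) for $(i,j)$ and $(j,i)$ gives

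$$\big[\tau(x_i+x_j)+\tau^2\mp z_iz_j\big]K^\pm_{ij}=\tau(x_i+x_j)H^\pm_{ij}.$$

If $i,j>r$, the right side vanishes and the bracket is $\tau^2\mp w_iw_j>0$, so $K^\pm_{ij}=0$. If $i\le r$, then $z_i=\tau$ and $x_i+\tau=w_i$, so

$$K^\pm_{ij}=\frac{x_i+x_j}{w_i+x_j\mp z_j}\,H^\pm_{ij}=\Gamma^\pm_{ij}H^\pm_{ij}.$$

The case $j\le r$ follows by symmetry. Hence $\mathcal W^0=\mathcal W\in\partial_BD_\tau(W)$.

For general $W$, take $t<1$ close to $1$. The matrix $tW$ has the same $U$, $V$ and $r$ as $W$, and has no singular value equal to $\tau$. Its operator (7) therefore lies in $\partial_BD_\tau(tW)$. As $t\uparrow1$, this operator tends to $\mathcal W^0$, since the denominators in (6) are positive at $t=1$. The closedness of the graph of $\partial_BD_\tau$ completes the proof. ∎

## 3 Constraint nondegeneracy for the inner subproblems

Fix $\sigma>0$ and $X^k\in\mathbb R^{p\times q}$, and set $\tau=\rho\sigma$. The proximal subproblem is obtained by adding $\frac1{2\sigma}\|X-X^k\|^2$ to the objective of (1). For $y\in\mathbb R^{m+s}$, write

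$$\widehat{\mathcal A}=\begin{pmatrix}\mathcal A\\ \mathcal B\end{pmatrix},\qquad \widehat b=\begin{pmatrix}b\\ d\end{pmatrix},\qquad T=\begin{bmatrix}I_m&0\\0&0\end{bmatrix},\qquad W(y)=X^k-\sigma(C-\widehat{\mathcal A}^*y).$$

The dual subproblem is to minimize

$$\varphi(y)=\tfrac12\langle y,Ty\rangle+\tfrac1{2\sigma}\|D_\tau(W(y))\|^2-\langle\widehat b,y\rangle .$$

As in [7], the generalized Hessian and its distinguished element are defined by

$$\hat\partial^2\varphi(y)=T+\sigma\widehat{\mathcal A}\,\partial D_\tau(W(y))\,\widehat{\mathcal A}^*,\qquad \mathcal V^0_y=T+\sigma\widehat{\mathcal A}\,\mathcal W^0\widehat{\mathcal A}^*,\tag{8}$$

where $\mathcal W^0$ is the operator (7) for $W(y)$.

Fix $y$, let $W=W(y)$ have the SVD (3), and put $X=D_\tau(W)$. Consider the subspace

$$\mathcal T(X)=\{H:\ \widetilde H_{ij}=0\text{ whenever }i,j>r\},\tag{9}$$

whose orthogonal complement is

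$$\mathcal T(X)^\perp=\{H:\ \widetilde H_{ij}=0\text{ whenever }\min\{i,j\}\le r\}.$$

*Constraint nondegeneracy* at $X$ is the condition [7, (44)–(45)]

$$\mathcal B(\mathcal T(X))=\mathbb R^s.\tag{10}$$

The first assertion of the next lemma is [7, Lemma 1].

**Lemma 1.** *We have $\ker\mathcal W\subseteq\mathcal T(X)^\perp$ for every $\mathcal W\in\partial D_\tau(W)$. Moreover, $\mathcal T(X)^\perp\subseteq\ker\mathcal W^0$.*

*Proof.* If $\mathcal WH=0$, then (4) reads $(x_i+x_j)\widetilde H_{ij}=0$, and $x_i+x_j>0$ whenever $\min\{i,j\}\le r$. This proves the first inclusion. If $H\in\mathcal T(X)^\perp$, then $H^\pm$ are supported on the block $i,j>r$, where $\Gamma^\pm$ vanish. This proves the second. ∎

**Theorem 1.** *Let $\rho,\sigma>0$, $y\in\mathbb R^{m+s}$ and $X=D_{\rho\sigma}(W(y))$. Then $\mathcal V_y^0\in\hat\partial^2\varphi(y)$, and the following statements are equivalent.*

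*(a) Constraint nondegeneracy (10) holds at $X$.*

*(b) All elements of $\hat\partial^2\varphi(y)$ are symmetric and positive definite.*

*(c) $\mathcal V^0_y$ is symmetric and positive definite.*

*Proof.* Proposition 2 gives $\mathcal V_y^0\in\hat\partial^2\varphi(y)$.

Let $\mathcal V=T+\sigma\widehat{\mathcal A}\mathcal W\widehat{\mathcal A}^*$ with $\mathcal W\in\partial D_\tau(W)$. By (P), $\mathcal V$ is symmetric. For $h=(\zeta;\xi)\in\mathbb R^m\times\mathbb R^s$, we have

$$\langle h,\mathcal Vh\rangle=\|\zeta\|^2+\sigma\langle\widehat{\mathcal A}^*h,\mathcal W\widehat{\mathcal A}^*h\rangle .$$

By (P) again, this is nonnegative, and it vanishes exactly when $\zeta=0$ and $\mathcal W\mathcal B^*\xi=0$. Thus $\mathcal V$ is positive definite if and only if

$$\mathcal B^*\xi\in\ker\mathcal W\ \Longrightarrow\ \xi=0.\tag{11}$$

Taking orthogonal complements in (10) shows that (a) holds if and only if

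$$\mathcal B^*\xi\in\mathcal T(X)^\perp\ \Longrightarrow\ \xi=0.\tag{12}$$

"(a) ⇒ (b)". By the first inclusion of Lemma 1, (12) implies (11) for every $\mathcal W$.

"(b) ⇒ (c)". This follows from $\mathcal V_y^0\in\hat\partial^2\varphi(y)$.

"(c) ⇒ (a)". By the second inclusion of Lemma 1, (11) for $\mathcal W^0$ implies (12). ∎

Taking $y$ to be a minimizer of $\varphi$ gives [7, Proposition 3] in full. The Slater condition and the optimality of $y$, both assumed in that statement, play no role in the equivalence. No restriction is placed on the singular values of $W(y)$, and any number of them may equal the threshold.

## 4 Semidefinite matrix least squares problems

An analogous equivalence is indicated in [7, Section 4] for

$$\min_{X\in\mathcal S^n}\Big\{\tfrac12\|\mathcal A(X)-b\|^2+\langle C,X\rangle\ :\ \mathcal B(X)=d,\ X\succeq0\Big\}.$$

For the underlying results on linear semidefinite programs, see [4, 14]. Here $\mathcal A$ and $\mathcal B$ act on $\mathcal S^n$, and $C,X^k\in\mathcal S^n$. In $\varphi$ and in (8), $D_\tau$ is replaced by the projection $\Pi$ onto the positive semidefinite cone. This is again a proximal map, so (P) applies.

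Write $W=W(y)=P\,\mathrm{Diag}(w_1,\dots,w_n)P^T$ with $P$ orthogonal and $w_1\ge\dots\ge w_n$. Put

$$x_i=\max\{w_i,0\},\qquad z_i=\min\{w_i,0\},\qquad r=\#\{i:w_i>0\},\qquad\widetilde H=P^THP.$$

For $X=\Pi(W)$, define $\mathcal T(X)\subseteq\mathcal S^n$ by (9). Define $\Gamma^+\in\mathcal S^n$ as in (6), and set $\mathcal W^0H=P(\Gamma^+\circ\widetilde H)P^T$.

**Theorem 2.** *With these definitions, the conclusions of Theorem 1 hold for every $\sigma>0$ and $y\in\mathbb R^{m+s}$, with $X=\Pi(W(y))$.*

*Proof.* With $Z=W-X$, the identity $XZ=0$ holds for all $W$. Differentiate it, and pass to limits and convex combinations as in Proposition 1. For $\mathcal W\in\partial\Pi(W)$ and $K=\mathcal WH$, this gives $KZ+X(H-K)=0$, that is,

$$(x_i-z_j)\widetilde K_{ij}=x_i\widetilde H_{ij}.\tag{13}$$

If $K=0$, then $\widetilde H_{ij}=0$ for $i\le r$, so $H\in\mathcal T(X)^\perp$ by symmetry. Also, $\mathcal W^0$ vanishes on $\mathcal T(X)^\perp$ by definition. Thus Lemma 1 holds for $\Pi$.

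If $W$ is nonsingular, (13) gives $\widetilde K_{ij}=\Gamma^+_{ij}\widetilde H_{ij}$ for $i\le r$, and $\widetilde K_{ij}=0$ for $i,j>r$. By symmetry, $\mathcal W=\mathcal W^0$, and hence $\partial_B\Pi(W)=\{\mathcal W^0\}$. For general $W$ and small $\varepsilon>0$, the matrix $W-\varepsilon I$ is nonsingular and has the same $P$ and $r$. Letting $\varepsilon\downarrow0$ gives $\mathcal W^0\in\partial_B\Pi(W)$, as in Proposition 2.

The proof of Theorem 1 now applies unchanged. ∎

## 5 Conclusion

The nondegeneracy criterion of Jiang, Sun and Toh follows from the product rule applied to $ZX^TZ=\tau^2X$, and its semidefinite counterpart follows in the same way from $XZ=0$. Beyond calculus and linear algebra, the proofs use only Rademacher's theorem, Moreau's theorem, and the fact that soft-thresholding and projection are proximal maps.

## References

1. Alizadeh, F., Haeberly, J.-P.A., Overton, M.L.: Primal-dual interior-point methods for semidefinite programming: convergence rates, stability and numerical results. SIAM Journal on Optimization **8**, 746–768 (1998)
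2. Cai, J.F., Candès, E.J., Shen, Z.: A singular value thresholding algorithm for matrix completion. SIAM Journal on Optimization **20**, 1956–1982 (2010)
3. Candès, E.J., Sing-Long, C.A., Trzasko, J.D.: Unbiased risk estimates for singular value thresholding and spectral estimators. arXiv:1210.4139
4. Chan, Z.X., Sun, D.F.: Constraint nondegeneracy, strong regularity, and nonsingularity in semidefinite programming. SIAM Journal on Optimization **19**, 370–396 (2008)
5. Cui, Y., Ding, C.: Nonsmooth composite matrix optimization: strong regularity, constraint nondegeneracy and beyond. arXiv:1907.13253
6. Ding, C., Sun, D.F., Sun, J., Toh, K.C.: Spectral operators of matrices: semismoothness and characterizations of the generalized Jacobian. arXiv:1810.09856
7. Jiang, K.F., Sun, D.F., Toh, K.C.: Solving nuclear norm regularized and semidefinite matrix least squares problems with linear equality constraints. In: Discrete Geometry and Optimization, Fields Institute Communications **69**, pp. 133–162. Springer (2013)
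8. Mordukhovich, B.S., Tang, P., Wang, C.: Complete characterizations of well-posedness in parametric composite optimization. arXiv:2512.14124
9. Moreau, J.J.: Proximité et dualité dans un espace hilbertien. Bulletin de la Société Mathématique de France **93**, 273–299 (1965)
10. Ouyang, W., Milzarek, A.: Variational properties of decomposable functions. Part II: Strong second-order theory. arXiv:2311.07276
11. Sun, D.F., Sun, J.: Semismooth matrix-valued functions. Mathematics of Operations Research **27**, 150–169 (2002)
12. Watson, G.A.: Characterization of the subdifferential of some matrix norms. Linear Algebra and its Applications **170**, 33–45 (1992)
13. Yang, Z.: A study on nonsymmetric matrix-valued functions. Master's thesis, National University of Singapore (2009)
14. Zhao, X.Y., Sun, D.F., Toh, K.C.: A Newton-CG augmented Lagrangian method for semidefinite programming. SIAM Journal on Optimization **20**, 1737–1765 (2010)
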